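# Stochastic Taylor Methods with Jumps: Exact Diffusion Sampling in $d^{1/2+o(1)}$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a diffusion sampler is the number of score evaluations it needs to suppress discretization error. For bounded data in $\mathbb R^d$, the stochastic Runge-Kutta method of Wu, Chen and Wei reaches KL error $\varepsilon^2$ with $\widetilde O(d^{3/2}/\varepsilon)$ evaluations. The best published bound is of order $\sqrt d\,\log^6(d/\varepsilon)$, in Hellinger distance. We propose a sampler that follows random Taylor polynomials of the probability flow and cancels their error through velocity jumps. Given exact scores, it reaches KL error $\varepsilon^2\ge e^{-d}$ with $d^{1/2+o(1)}\sqrt{\log(1/\varepsilon)}$ expected evaluations. If the data have constant norm, or if each evaluation also returns the total posterior variance, it produces an exact sample with $d^{1/2+o(1)}$ expected evaluations.

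## 1 Introduction

Diffusion models generate data by undoing a noising process (Ho et al., 2020; Song et al., 2021). Each step calls a large network, so it matters how many calls a given accuracy requires.

### 1.1 Diffusion model overview

Let $q_0$ be the data distribution. At time $\tau$, the forward process has the law $q_\tau$ of $e^{-\tau}X+\sigma_\tau Z$. Here $X\sim q_0$ and $Z\sim\mathcal N(0,I_d)$ are independent, and $\sigma_\tau^2=1-e^{-2\tau}$. A sampler evaluates the scores $\nabla\log q_\tau$ and aims at $q_\delta$, where $\delta\in(0,1/2]$ is an early stopping time.

### 1.2 Accelerating diffusion models

With exact scores, DDPM attains KL error $\varepsilon^2$ in $\widetilde O(d/\varepsilon^2)$ steps (Benton et al., 2024). Theorem 1 and Corollary 1 of Wu et al. (2024) give $\widetilde O(d^{3/2}/(\varepsilon\delta))$ steps for bounded data and small $\varepsilon$. Rejection sampling later made the dependence on $1/\varepsilon$ polylogarithmic, at a cost linear in $d$ (Chen et al., 2026a).

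The closest works are Chen et al. (2026b) and Wang and Zhang (2026). They reduce the dimension dependence to $\sqrt d$, matching the lower bound of Xun and Price (2026) for approximate scores. Their samplers retain a bias, and the cost of reducing it is a high power of $\log(1/\varepsilon)$. The better of the two bounds is sublinear in $d$ only for $\log(1/\varepsilon)\ll d^{1/12}$.

### 1.3 Our contributions

We construct a process with piecewise polynomial paths whose marginals are exactly right, and we show how to simulate it.

- **Scores alone.** The factor $\log^6(1/\varepsilon)$ improves to $\sqrt{\log(1/\varepsilon)}$. The cost remains sublinear up to $\log(1/\varepsilon)=d^{1-c}$, for any $c>0$.
- **One additional scalar per evaluation.** The dependence on $\varepsilon$ disappears and the output has law $q_\delta$. For data of constant norm, the score already determines this scalar.

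| Reference | Error | Evaluations |
|---|---|---|
| Wu et al. (2024) | $\mathsf{KL}\le\varepsilon^2$ | $\widetilde O(d^{3/2}/\varepsilon)$ |
| Chen et al. (2026a) | $\mathsf{KL}\le\varepsilon^2$ | $d\,\mathrm{polylog}(d/\varepsilon)$ |
| Wang and Zhang (2026) | $\mathsf{KL}\le\varepsilon^2$ | $\sqrt d\,\log^{39}(d/\varepsilon)$ |
| Chen et al. (2026b) | Hellinger $\le\varepsilon$ | $\sqrt d\,\log^{6}(d/\varepsilon)$ |
| **Theorem 1** | $\mathsf{KL}\le\varepsilon^2$ | $d^{1/2+o(1)}\sqrt{\log(1/\varepsilon)}$ |
| **Theorem 2** (constant norm or variance output) | **none** | $d^{1/2+o(1)}$ |

*Table 1: Cost with exact scores, for fixed $\delta$ and $\varepsilon^2\ge e^{-d}$. The last two rows bound the expected cost.*

The improvement concerns discretization error. The earlier works also tolerate general $L^2$ score errors, and we do not prove such a guarantee.

### 1.4 Other related works

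**Adaptive high-order solvers.** Chen et al. (2026b) and Wang and Zhang (2026) predict the probability flow by polynomials, with steps governed by the Frobenius norm of the posterior covariance. We adopt both ideas. Lemma 2 is a version of their regularity estimates, proved here from scratch. The correction mechanism is different.

**Piecewise deterministic processes.** These go back to Davis (1984). They appear in MCMC (Bouchard-Côté et al., 2018) and in generative modeling (Bertazzi et al., 2024). Jumping from where a density falls to where it rises is also a known device (Holderrieth et al., 2025). We apply it to the coefficients of a numerical integrator.

**Exact simulation.** For exact simulation of diffusions, see Beskos and Roberts (2005) and Blanchet et al. (2026). We use Poisson thinning and sampling from successive approximations (Devroye, 1986). We also repair a fast approximate draw by a rare exhaustive computation, as in Göbel et al. (2024).

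### 1.5 Notation

Fix $\gamma\in(0,1)$. Constants $c,C$ and those in $\lesssim$ may depend on $\gamma$. Set $n=\max\{8d/\delta,n_0\}$, with $n_0$ large in terms of $\gamma$. A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $u_\pm=\max\{\pm u,0\}$.

## 2 Algorithm: a stochastic Taylor method with jumps

### 2.1 Background: the probability flow

Let $p_t$ be the density of $tX+Z$, and put $T=e^{-\delta}/\sigma_\delta$. Then $p_0=\mathcal N(0,I_d)$, and $\sigma_\delta Y\sim q_\delta$ when $Y\sim p_T$.

Let $\mu_{t,y}$ be the law of $X$ given $tX+Z=y$, with mean $m(t,y)$ and covariance $\Sigma(t,y)$. Differentiation gives
$$\nabla\log p_t=tm-y,\qquad \nabla m=t\Sigma,\qquad \partial_tp_t+\operatorname{div}(p_tm)=0.\tag{1}$$
Thus one score evaluation returns $m(t,y)$, and the flow $\dot y=m(t,y)$ carries $p_0$ to $p_t$. We write
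$$D=\partial_t+m\cdot\nabla,\qquad A_i=\nabla D^im.$$

The posteriors form an exponential family with statistic $\tilde x=(x,|x|^2)$ and parameter $\eta(t,y)=(ty,-t^2/2)$. Its log-partition function $\psi$ satisfies $\nabla\psi=(m,|m|^2+\operatorname{tr}\Sigma)$. With $a=\tilde x-\nabla\psi(\eta)$, define the seminorm
$$\|\zeta\|_\eta=\inf\{u>0:\ \mathbb E_\eta e^{|\langle a,\zeta\rangle|/u}\le2\}.$$

### 2.2 A stochastic Taylor method

Set $k=\lceil7/\gamma\rceil$, $\nu=2\cdot k!$ and $\kappa=n^{-6}$.

**Random Taylor polynomials.** Level $j\in\{0,\dots,J\}$ divides $[0,T]$ into cells of length $h_j=2^{-j}T$, where $J$ is the first index with $h_J\le n^{-7}$. On a cell starting at $t_0$, identify a polynomial of degree below $k$ with its coefficients in the basis $((s-t_0)/h_j)^i$. Let $U_j(t,y)\in\mathbb R^{kd}$ represent
$$s\longmapsto\sum_{i<k}D^im(t,y)\,\frac{(s-t)^i}{i!}.$$
The sampler carries a velocity polynomial $W\in\mathbb R^{kd}$ close to $U_j$, and it moves by $\dot y=W(t)$.

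**Choice of level.** Draw $g\sim\mathcal N(0,I_d)$ once. Define a local frequency $\omega$ and probabilities $\theta_j$ by
$$\omega^\nu=T^{-\nu}+\sum_{i<k}|A_ig|^{\nu/(i+1)}+\Big(\frac{|D^km|}{\kappa}\Big)^{\nu/k},\qquad \theta_j\propto\frac1{(h_j\omega)^\nu+(h_j\omega)^{-\nu}}.\tag{2}$$
Given $g$, we want the state $(y,j,W)$ to have density
$$\pi_t(y,j,W)=p_t(y)\,\theta_j(t,y)\,\mathcal N\big(W;U_j(t,y),\kappa^2I\big).$$
The free motion fails to preserve this density. Its defect is
$$\rho=(\partial_t+W(t)\cdot\nabla_y)\log\pi_t.$$

> **Algorithm 1.**
> 1. Draw $g\sim\mathcal N(0,I_d)$ and $(y,j,W)\sim\pi_0$.
> 2. For $t\in[0,T]$, move by $\dot y=W(t)$, subject to two kinds of events.
>    - *Reset.* When the current cell ends, keep $(y,j)$ and draw $W\sim\mathcal N(U_j,\kappa^2I)$ for the next cell.
>    - *Jump.* At rate $\rho_-+1/n$, keep $y$ and redraw $(j,W)$ with density proportional to $(\rho_++1/n)\pi_t$.
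> 3. Return $\sigma_\delta y$.

**Rationale.** Write $W=U_j+\kappa\xi$. Under $\pi_t$, the vector $\xi$ is standard Gaussian given $(y,g,j)$. Since $W(t)=m+\kappa\xi(t)$, equation (1) gives
$$\rho=\big[\langle\xi,(\nabla U_j)\xi(t)\rangle-t\operatorname{tr}\Sigma\big]+\frac{\langle\xi,DU_j\rangle}{\kappa}+D\log\theta_j+\kappa\langle\xi(t),\nabla\log(p_t\theta_j)\rangle.\tag{3}$$
The polynomial $U_j$ takes the value $m$ at time $t$. Hence the quadratic form has mean $\operatorname{div}m=t\operatorname{tr}\Sigma$. Also $\sum_jD\theta_j=0$, and therefore
$$\mathbb E_{\pi_t}[\rho\mid y,g]=0.\tag{4}$$
At every position, the surplus in some velocities equals the deficit in others. The jumps transfer this mass without moving $y$.

## 3 Theoretical guarantees

**Assumption 1 (bounded support).** $|X|\le\sqrt d$ almost surely, as in Wu et al. (2024).

**Assumption 2 (score access).** An evaluation returns the exact score at a chosen point and a chosen positive noise level.

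As in Wang and Zhang (2026), we count only the number $N$ of evaluations. Real arithmetic and other computation are free. Let $p_{\sf output}$ denote the output law.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$ there is a sampler with*
$$\mathsf{KL}(q_\delta\,\|\,p_{\sf output})\le\varepsilon^2,\qquad \mathbb EN\le C_\gamma\Big(\frac d\delta\Big)^{\gamma}\Big(\sqrt{d\log(1/\varepsilon)}+\log(1/\varepsilon)\Big).$$

**Theorem 2.** *Suppose in addition that each evaluation returns $\operatorname{tr}\Sigma(t,y)$. Then for every $\gamma\in(0,1)$ there is a sampler with*
$$p_{\sf output}=q_\delta,\qquad \mathbb EN\le C_\gamma(d/\delta)^\gamma\sqrt d.$$

**Corollary 1.** *If $|X|$ equals a known constant $R\le\sqrt d$, the conclusion of Theorem 2 holds with scores alone.*

Indeed, $\operatorname{tr}\Sigma=R^2-|m|^2$ in this case. The corollary covers every distribution on $\{\pm1\}^d$.

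**Remark 1.** Any data satisfying Assumption 1 acquire constant norm when padded with the coordinate $\sqrt{d-|X|^2}$. Given the scores of the padded data, Corollary 1 yields an exact sample, whose first $d$ coordinates have law $q_\delta$.

**Remark 2.** For fixed $\delta$ and $\varepsilon=\exp(-d^\alpha)$ with $0<\alpha\le1$, Theorem 1 lowers the exponent of Chen et al. (2026b) from $\frac12+6\alpha$ to $\frac{1+\alpha}2+o(1)$. For inverse-polynomial $\varepsilon$ the exponents agree, and their logarithmic factor is smaller than our $d^{o(1)}$.

## 4 Analysis

Steps 1–4 prove Theorem 2, and Step 5 leads to Theorem 1.

Put $\mathfrak n=n+|y|+|g|+|W|$. Since $|\tilde x|\le2d$, the $i$-th derivative of $\psi$ is $O_i(d^i)$. Consequently $\rho$, $\omega$ and all fixed-order derivatives of $m$ are bounded by $\mathfrak n^C$. Under $\pi_t$, the event $\max\{|y|,|g|,|\xi|\}>n^2$ has probability $O(e^{-n})$. It contributes negligibly to the expectations of such quantities, so we omit it from the cost bounds.

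**Step 1: identifying the marginals.**

**Lemma 1.** *Let $\lambda\ge0$ and $w>0$ be functions of time and state, polynomially bounded in $\mathfrak n$, with $w-\lambda=\rho$. Run Algorithm 1 with jump rate $\lambda$ and redraw density proportional to $w\pi_t$. Given $g$, the state has law $\pi_t$ at every time.*

*Proof.* Resets preserve the claim, so consider one cell of the finest level. The free motion preserves volume, and along it $\frac{d}{dt}\pi_t=-\lambda\pi_t+w\pi_t$. By (4), $\lambda\pi_t$ and $w\pi_t$ have the same mass at each $y$. Hence $w\pi_t$ is the image of $\lambda\pi_t$ under the redraw kernel, and $\pi_t$ solves the Duhamel equation of the process.

Iterating that equation shows that $\pi_t$ dominates the law of the process restricted to at most $i$ jumps, for every $i$. The expected number of jumps is therefore at most $\int\mathbb E_{\pi_t}\lambda\,dt<\infty$. There is no explosion, so the dominated law has mass one and equals $\pi_t$. ∎

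**Step 2: regularity of the flow.** For a fixed integer $M_0$, define
$$r=(1+t)\|\Sigma\|_F+\frac{\sqrt d}{1+t},\qquad \Omega=r+\max_{1\le i\le M_0}\|D^i\eta\|_\eta^{1/i}.$$
Later $M_0$ will be chosen in terms of $\gamma$.

**Lemma 2.** *Let $\dot y_t=m(t,y_t)$ with $y_0\sim p_0$. There is a random partition of $[0,T]$ into intervals $I$ with $|I|\sup_{t\in I}\Omega(t,y_t)\le1$. The expected number of intervals is $O(n^{2\gamma}\sqrt d\log^3n)$.*

The proof is in Appendix B.

**Step 3: counting events.** Let $P(s)=y+\int_t^sW$ be the current path, and let $\eta_P(s)=\eta(s,P(s))$. This is a polynomial of degree at most $k+1$. Set
$$\varpi=\max_{1\le i\le k+1}\|\eta_P^{(i)}(t)\|_{\eta}^{1/i}.$$

**Lemma 3.** *Both $\int_0^T\mathbb E_{\pi_t}[|\rho|+\varpi]\,dt$ and the expected number of resets are $O(n^{4\gamma}\sqrt d)$.*

**Step 4: simulating the process.**

**Lemma 4.** *In the setting of Theorem 2, Algorithm 1 can be simulated exactly with $O(n^{5\gamma}\sqrt d)$ expected evaluations.*

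Lemmas 3 and 4 are proved in Appendix C. Theorem 2 follows from Lemmas 1 and 4, applied with $\gamma/5$ in place of $\gamma$.

**Step 5: removing the variance output.** With $z=y-tx$, we have
$$t^2\operatorname{tr}\Sigma=\mathbb E_{\mu_{t,y}}|z|^2-|y-tm|^2.\tag{5}$$
Gaussian concentration places $\mathbb E_{\mu_{t,y}}|z|^2$ within about $\sqrt{d\log(1/\varepsilon)}$ of $d$. This locates the trace without further evaluations. Additional jumps, at a rate proportional to the remaining uncertainty, account for the difference. Appendix C.3 gives the details.

## 5 Discussion

High accuracy and sublinear dimension dependence are compatible, down to zero error when the posterior variance is available. These are query complexity results. The implementation uses finite differences of exact scores, and we make no claim about practical speed. It remains open to handle general $L^2$ score errors, to replace $(d/\delta)^\gamma$ by logarithms, and to decide whether the factor $\sqrt{\log(1/\varepsilon)}$ is necessary with scores alone.

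## Appendix A: Technical lemmas

We use standard facts about a polynomial $Q$ of degree at most two in a Gaussian vector (Janson, 1997; Carbery and Wright, 2001). For $u>0$,
$$\|Q\|_2\lesssim\|Q\|_1,\qquad \mathbb P(|Q|>u\|Q\|_2)\lesssim e^{-cu},\qquad \mathbb P(|Q|\ge\|Q\|_2/2)\ge c.\tag{6}$$
Moreover, $\mathbb P(|Ag|\le u\|A\|_F)\lesssim u$ for every nonzero matrix $A$.

**Lemma 5.** *(a) If $\|\eta'-\eta\|_\eta\le1/8$, then $\|\cdot\|_\eta$ and $\|\cdot\|_{\eta'}$ agree within a factor of 4.*

*(b) Let $\Gamma(\zeta)=\langle\zeta,\nabla\psi(\eta+\zeta)-\nabla\psi(\eta-\zeta)\rangle$. Then $\|\zeta\|_\eta\le1/4$ implies $\Gamma(\zeta)\le1$, and $\Gamma(\zeta)\le1$ implies $\|\zeta\|_\eta\le3$.*

*Proof.* (a) Suppose first that $\|\eta'-\eta\|_\eta\le1/2$. The density ratio is at most $e^{\langle a,\eta'-\eta\rangle}$, which has second moment at most 2. By Cauchy–Schwarz, $\mathbb E_{\eta'}e^{|\langle a,\zeta\rangle|}\le2$ whenever $\|\zeta\|_\eta\le1/2$. Recentering costs a factor of 2, so $\|\cdot\|_{\eta'}\le4\|\cdot\|_\eta$. Under the stated hypothesis, the same argument then applies with $\eta,\eta'$ exchanged.

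(b) The function $\phi(u)=\log\mathbb E_\eta e^{u\langle a,\zeta\rangle}$ is convex and nonnegative, with $\phi(0)=0$ and $\Gamma=\phi'(1)-\phi'(-1)$. Thus $\phi(\pm1)\le\Gamma\le\phi(2)+\phi(-2)$. Both claims follow from Jensen's inequality. ∎

Call a quantity *accessible at cost $N_0$* if, for any prescribed tolerance, $N_0$ evaluations determine it within that tolerance. By finite differences and the a priori derivative bounds, fixed-order directional derivatives of $m$ are accessible at cost $O(1)$. So are $U_j$ and $\theta_j$, and so is $\rho$ when the trace is supplied. Values at $t=0$ are approximated from $t>0$.

**Lemma 6.** *Let $f_\alpha$ be probability densities, pointwise continuous in a parameter $\alpha$ that ranges over a known compact subset of a Euclidean space. If $\alpha$ is accessible at cost $N_0$, an exact draw from $f_\alpha$ costs at most $2N_0$ expected evaluations.*

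*Proof.* By monotone convergence, $\int\inf_{|\alpha'-\alpha|\le u}f_{\alpha'}\to1$ as $u\downarrow0$. A finite covering makes this uniform in $\alpha$.

Let $f_i$ be the infimum of the densities consistent with the first $i$ rounds of evaluations, with $f_0=0$. Choose the $i$-th tolerance so that $\int f_i\ge1-2^{-i}$. In round $i$, stop with conditional probability $\int(f_i-f_{i-1})/(1-\int f_{i-1})$ and draw from the normalization of $f_i-f_{i-1}$. Since $f_i\uparrow f_\alpha$ almost everywhere, the draw is exact. The expected number of rounds is at most 2. ∎

**Lemma 7.** *Suppose $B^{-1}\le f\le B$ and $h^M|f^{(M)}|\le1/(2B)$ on an interval of length $h$. Then $\int|f'|/f\lesssim M\log(2B)$ over that interval.*

*Proof.* The Taylor polynomial $Q$ of degree $M-1$ satisfies $|f-Q|\le f/2$ and $h|f'-Q'|\le f/2$. Hence $\int|f'|/f\lesssim1+\int|Q'|/Q$. Finally, $Q$ has at most $M$ intervals of monotonicity. ∎

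## Appendix B: Properties of the score along the flow

This appendix proves Lemma 2. Write $\mu_t,m_t,\Sigma_t,\eta_t$ for values along the trajectory, and $\mathbb E_t$ for expectation under $\mu_t$.

When $|y|\le n^2$, each application of $D$ increases the a priori bounds by a factor $O(n^3)$. Thus $|D^i\eta|\lesssim n^{3i}$, and $1/n\le\Omega\lesssim n^4$.

We use the identity $\frac d{dt}\mathbb E\operatorname{tr}\Sigma=-2t\,\mathbb E\|\Sigma\|_F^2$ under $p_t$ (Benton et al., 2024; Wang and Zhang, 2026, Eq. (8)). Also $\mathbb E\operatorname{tr}\Sigma\le\min\{d,d/t^2\}$. Bound the range $t\le1/d$ trivially and apply Cauchy–Schwarz on each remaining dyadic interval. This gives
$$\int_0^T\mathbb E\,r\,dt\lesssim\sqrt d\log n,\qquad \int_0^Tt^3\,\mathbb E\|\Sigma\|_F^2\,dt\lesssim d\log n.\tag{7}$$

### B.1 Posterior weights cannot rise quickly

Along the flow, the derivative of $\log(d\mu_t/dq_0)(x)$ is
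$$S=\langle y-tx,\,x-m\rangle+t\operatorname{tr}\Sigma.$$
Fix $x$ and $u>0$. Since $\nabla m\succeq0$, the map $z\mapsto z+u(m(t,tx+z)-x)$ is injective. Its Jacobian determinant is at least $\exp(ut\operatorname{tr}\Sigma-u^2t^2\|\Sigma\|_F^2/2)$. Changing variables in the Gaussian integral and averaging over $X$ yields
$$\mathbb E\exp\Big(uS-\frac{u^2}2|X-m|^2-\frac{u^2t^2}2\|\Sigma\|_F^2\Big)\le1.$$
This is a finite-dimensional case of the change of measure for monotone shifts (Üstünel and Zakai, 2000).

We have $(1+t)^2|X-m|^2\le8d+4|Z|^2+4|\mathbb E[Z\mid tX+Z]|^2$. Cauchy–Schwarz therefore gives $\mathbb E[e^{uS/2}\mathbf 1\{ur\le1/8\}]\lesssim1$. Since $1/n\le r\le n^2$, summing over $O(\log n)$ dyadic values of $u$ shows that
$$\mathbb E\,G_t\lesssim\log n,\qquad\text{where } G_t=\mathbb E_t\,e^{S_+/(32r)}.$$

Call the trajectory *good* if $|y_0|\le n$ and $\int_0^TrG_t\,dt\le n^{10}$. It is bad with probability $O(n^{-6})$. For a bad trajectory, the a priori bound gives a partition of size $O(n^5)$, or of size polynomial in $|y_0|$ if $|y_0|>n$. This adds $O(1)$ to the expectation.

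From now on the trajectory is good. Put $\vartheta=n^{-\gamma}$ and cut $[0,T]$ into at most $1+\int r/\vartheta$ *blocks*, on each of which $\int r\le\vartheta$.

For $s\le t$ in a block, let $L_{s,t}=d\mu_t/d\mu_s=\exp\int_s^tS$. Set $p=1/(64\vartheta)\ge1$ and $F=\sup_s\mathbb E_tL_{s,t}^p<\infty$. Jensen's inequality for the sub-probability measure $r\,du/\vartheta$ gives
$$L_{s,t}^p\le1+\int_s^t\frac r\vartheta\,e^{S_+/(64r)}\,du.$$
For the integrand at time $u$, Cauchy–Schwarz gives
$$\mathbb E_te^{S_+/(64r)}\le(\mathbb E_uL_{u,t}^2)^{1/2}G_u^{1/2}\le F^{1/2}G_u.$$
Hence $F\le1+F^{1/2}n^{11}$, so $F\lesssim n^{22}$. For $s\le t$ in a block, this has three consequences.

1. $\mathbb E_s[L_{s,t}^2\mathbf 1\{L_{s,t}>2\}]\le2^{1-p}F$, which is negligible.
2. By item 1, $\Sigma_t\preceq2\Sigma_s$ up to a negligible error. Also $1+t\lesssim1+s$ within a block. Thus $r(t)\lesssim r(s)$.
3. $\|\eta_s-\eta_t\|_{\eta_t}\lesssim\log n$, because $\mathbb E_tL_{s,t}^{-1}=1$ and $\mathbb E_tL_{s,t}\le F$.

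### B.2 Polynomial approximation

Fix $t_*$ at distance $4H>0$ from the left end of its block. Some time in $[t_*-4H,t_*-3H]$ has $r\le\vartheta/H$. By item 2,
$$r\lesssim\vartheta/H\quad\text{on }[t_*-2H,t_*].\tag{8}$$

**Claim.** *For every fixed $A$, the trajectory is within $O(n^{-A})$ of a polynomial of bounded degree on $[t_*-\vartheta H,t_*]$.*

Set $i_*=\lceil(A+2)/\gamma\rceil$, $\varsigma=\vartheta^{1/i_*}\le1/2$ and $H_i=\varsigma^iH$. Choose a constant $\bar k$ with $\varsigma^{\bar k}\le n^{-A-4}$. Let $E_i$ be the largest error of best uniform approximation of $y_t$ by polynomials of degree $\bar k$, over intervals of length at most $H_i$ in
$$\Big[t_*-2H+\tfrac12\sum_{l<i}H_l,\ t_*\Big].$$
Since $E_0\le n^2$, the claim follows once we prove
$$E_{i+1}\lesssim\vartheta E_i+n^{-A}.\tag{9}$$

Take an interval $[t,t']$ admissible at stage $i+1$. Let $Q$ approximate the trajectory within $E_i$ on $[t-H_i/2,t']$. With $a$ centered under $\mu_t$, put
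$$b_s=\langle a,\eta_s-\eta_t\rangle,\qquad \bar b_s=\langle a,\eta(s,Q(s))-\eta(t,Q(t))\rangle.$$
The last coordinates of the two displacements agree. Hence
$$\|b_s-\bar b_s\|_{L^2(\mu_t)}\le\Delta:=C(1+t)\|\Sigma_t\|_{\rm op}^{1/2}E_i.$$

Consider $\bar k+2$ equally spaced times in $[t-H_i/2,t]$. Let $\mathcal X$ be the set of $x$ for which $|b_s|\le\log^2n$ and $|b_s-\bar b_s|\le1$ at all these times. By item 3 and Chebyshev's inequality, $\mu_t(\mathcal X^c)\lesssim\Delta^2$ plus a negligible term.

On $\mathcal X$, the polynomial $u\mapsto\bar b_{t+H_iu}$ vanishes at zero and has coefficients $O(\log^2n)$. Thus $|e^{\bar b_s}-1|\le1/2$ on the complex disk $|s-t|\le cH_i/\log^2n$, which contains $[t,t']$.

Suppose first that $\Delta$ is below a small constant, and let $s\in[t,t']$. By item 1, $L_{t,s}=e^{b_s}/\mathbb E_te^{b_s}$ is at least $1/2$ with probability at least $1/5$. Also $b_s\le2$ with probability at least $9/10$. Hence $1\le\mathbb E_te^{b_s}\le2e^2$.

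It follows that $b_s$ is bounded above on $\{L_{t,s}\le2\}$. Splitting according to this event and $\mathcal X$, and using item 1 again, gives
$$\|e^{b_s}-e^{\bar b_s}\mathbf 1_{\mathcal X}\|_{L^2(\mu_t)}\lesssim\Delta+\text{negligible}.$$
For any function $f$, we have $|\mathbb E_t[(x-m_t)f]|\le\|\Sigma_t\|_{\rm op}^{1/2}\|f\|_2$. Therefore, up to a negligible error, $m_s$ is within $O(\|\Sigma_t\|_{\rm op}^{1/2}\Delta)$ of
$$\bar m_s=m_t+\frac{\mathbb E_t[(x-m_t)e^{\bar b_s}\mathbf 1_{\mathcal X}]}{\mathbb E_t[e^{\bar b_s}\mathbf 1_{\mathcal X}]}.$$
The function $\bar m$ is analytic and $O(\sqrt d)$ on the disk. On $[t,t']$, its Taylor polynomial of degree $\bar k-1$ has error $O(\sqrt d(\varsigma\log^2n)^{\bar k})=O(n^{-A-1})$.

If instead $\Delta$ exceeds that constant, take $\bar m_s=m_t$. Item 1 gives $|m_s-m_t|\lesssim\|\Sigma_t\|_{\rm op}^{1/2}$, so the same error bound holds.

In both cases, integration in $s$ approximates the trajectory on $[t,t']$ within $O(H(1+t)\|\Sigma_t\|_{\rm op}E_i+n^{-A})$. By (8), this proves (9).

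### B.3 Completion of the proof

Put $h=\vartheta H$ and suppose $h\ge n^{-6}$. On $[t_*-h,t_*]$, the curve $\eta_t$ is within $O(n^{1-A})$ of a polynomial $\bar\eta$ of bounded degree.

The a priori bounds and Markov's polynomial inequality bound the derivative of order $M_0+1$ of $\eta-\bar\eta$ by $O(n^{6M_0+9})$. This exponent does not depend on $A$. For $A$ large, the Landau–Kolmogorov inequality therefore makes all derivatives of $\eta-\bar\eta$ up to order $M_0$ at most $n^{-M_0-2}$.

For $i\ge1$, the vector $h^i\bar\eta^{(i)}(t_*)$ is a fixed linear combination of the differences $\bar\eta_s-\bar\eta_{t_*}$ at equally spaced times. Item 3 and the bound $\|\zeta\|_\eta\lesssim d|\zeta|$ now give $h^i\|D^i\eta\|_\eta\lesssim\log n$ at $t_*$, for $1\le i\le M_0$.

Together with (8), this shows that on a block starting at $s_0$,
$$\Omega(t,y_t)\lesssim\min\Big\{n^4,\ \frac{n^\gamma\log n}{t-s_0}\Big\}.$$
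The case $h<n^{-6}$ is covered by the a priori bound. Dyadic subdivision towards $s_0$ splits the block into $O(n^\gamma\log^2n)$ intervals of the required kind. By (7), the expected number of blocks is $O(n^\gamma\sqrt d\log n)$. ∎

## Appendix C: Bounding the number of evaluations

### C.1 Proof of Lemma 3

Since $y_t\sim p_t$, we may compute time integrals of expectations along the flow, with $g$ independent. Fix an interval $I$ from Lemma 2 and put $\bar\Omega=\log^2n\cdot\sup_I\Omega$. Then $|I|\bar\Omega\le\log^2n$.

**Derivative bounds.** Write $v=x-m_t$ and $L_s=d\mu_s/d\mu_t$. Then
$$m_s=m_t+\mathbb E_t[vL_s],\qquad \Sigma_s=\mathbb E_t[vv^\top L_s]-\mathbb E_t[vL_s]\mathbb E_t[vL_s]^\top.$$
At $s=t$, the derivative $\partial_s^lL_s$ is a polynomial of weighted degree $l$ in the variables $\langle a,D^i\eta\rangle$ and their moments. For $l\le M_0$, its $L^2$ norm is $O(\Omega^l)$, and it is $O(\bar\Omega^l)$ outside a negligible set.

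If $|f|\le B$, then $\|\mathbb E_t[vv^\top f]\|_F\le2B\|\Sigma\|_F$, by splitting $f$ into positive and negative parts. The rank-one terms are bounded using $\|\Sigma\|_{\rm op}$. Hence $(1+t)\|D^l\Sigma\|_F\lesssim\bar\Omega^{l+1}$.

Now use $A_0=t\Sigma$, $A_{i+1}=DA_i+A_iA_0$ and $\bar\Omega\ge1/(1+t)$. We obtain
$$|D^lm|\lesssim\sqrt d\,\bar\Omega^l,\qquad \|D^lA_i\|_F\lesssim\bar\Omega^{i+l+1}\qquad(i+l\le M_0).\tag{10}$$
Since $k\ge7/\gamma$, this implies $\mathbb E_g\omega\lesssim n^\gamma\bar\Omega$.

**The jump rate.** We have $1/T\le\omega\lesssim n^7$, so some level has $h_j\omega\asymp1$. By (2), $\sum_j\theta_jh_j^i\lesssim\omega^{-i}$ for $-1\le i\le k$. First derivatives of $\log\theta_j$ are bounded by a constant times those of $\log\omega$.

The vector $DU_j$ represents the polynomial $D^km\,(s-t)^{k-1}/(k-1)!$. Its contribution to (3), averaged over $j$, is thus $O(\omega^{1-k}|D^km|/\kappa)=O(\omega)$. Consequently
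$$\mathbb E[|\rho|\mid y,g]\lesssim\sum_{i<k}\frac{\|A_i\|_F}{\omega^i}+\omega+|D\log\omega|+\kappa\big(|\nabla\log p_t|+|\nabla\log\omega|\big).\tag{11}$$

- *First two terms.* Since $\omega\ge|A_ig|^{1/(i+1)}$, the small-ball bound gives $\mathbb E_g[\|A_i\|_F\,\omega^{-i}]\lesssim\|A_i\|_F^{1/(i+1)}\lesssim\bar\Omega$. These terms contribute $O(n^\gamma\log^2n)$ on $I$.

- *Third term.* The function $f=\omega^\nu$ is a polynomial in the $A_ig$ and $D^km$, and it lies in $[n^{-C},n^C]$. By (10), $|D^Mf|\lesssim n^C\bar\Omega^M$, with exponent $C$ independent of $M$. Choose $M$ large and set $M_0=M+k$. Lemma 7 then applies on each of $\lceil n^\gamma\rceil$ equal parts of $I$. Hence $\int_I|D\log\omega|\lesssim n^\gamma\log n$.

- *Last term.* In any coordinate direction, the a priori bounds give $|\partial^Mf|\lesssim n^{C+2M}$. For $M$ large, Lemma 7 applies on segments of length $n^{-3}$. On these segments $p_t$ varies by a bounded factor. Thus $\mathbb E|\nabla\log\omega|\lesssim dn^3\log n$. Since $\kappa=n^{-6}$, the last term of (11) contributes $O(1)$ over all of $[0,T]$.

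**Resets.** On each cell, the value of $\theta_j$ at the right end is at most its average plus its total variation. The expected number of resets is therefore $O(\mathbb E\int(\omega+|D\log\omega|)\,dt)$, which was just bounded.

**The path frequency.** For $i\le k$, the vector $\eta_P^{(i)}(t)$ equals $D^i\eta$ plus a term arising from $\kappa\xi$. For $i=k+1$, it equals $((k+1)D^{k-1}m,0)$ plus such a term. The noise terms have seminorm $O(\kappa n^3|\xi|h_j^{-i})=O(h_j^{-i})$.

By (10) and $\bar\Omega\ge1/n$, it follows that $\varpi\lesssim n^\gamma\bar\Omega+1/h_j$. The second summand averages to $O(\omega)$.

Each interval thus contributes $O(n^\gamma\log^2n)$ to every quantity considered. Lemma 2 completes the proof. ∎

### C.2 Proof of Lemma 4

By Lemma 6, initialization and each reset cost $O(1)$ expected evaluations. It remains to simulate the jump times and the redraws.

**Jump times.** At the current time $t$, start with $\ell=\mathfrak n^{-C}$, so that $\ell\varpi\le1$ a priori. Double $\ell$ as long as the doubled value satisfies
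$$\ell\le t/4\qquad\text{and}\qquad\Gamma\big(\ell^i\eta_P^{(i)}(t)\big)\le1\quad(1\le i\le k+1).\tag{12}$$
The first condition ensures that the evaluations of $\nabla\psi$ correspond to valid noise levels. By Lemma 5(b), the final value satisfies $\ell\varpi\le3$, and either $\ell\varpi\ge1/8$ or $\ell\ge t/8$.

For complex $s$ with $|s-t|\le4c\ell$, the real and imaginary parts of $\eta_P(s)-\eta_P(t)$ have small seminorm. Hence
$$\mathbb E_\eta\big|e^{\langle a,\eta_P(s)-\eta_P(t)\rangle}-1\big|\le1/2.$$
All fixed-order derivatives of $\psi$ along the path therefore extend analytically to this disk, with bound $\mathfrak n^C$.

Along the path, $\rho$ is an $\mathfrak n^C$-Lipschitz function of finitely many accessible quantities that are analytic and bounded in this way. Interpolation at $O(\log\mathfrak n)$ Chebyshev nodes determines $\rho$ within $1/n$ on $[t,t+c\ell]$. This error bound is deterministic.

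We thus obtain an envelope that exceeds the jump rate by at most $2/n$. Simulate the jumps by thinning, using Lemma 6 for each acceptance decision. Start a new piece at the first jump or reset, or otherwise at $t+c\ell$.

By Taylor's formula and Lemma 5(a), $\varpi$ changes by a bounded factor on a piece. A completed piece therefore either has $\int\varpi\gtrsim1$ or multiplies $t$ by at least $1+c/8$. There are only logarithmically many pieces of the second kind. By Lemma 3, the expected number of pieces and thinning candidates is $O(n^{4\gamma}\sqrt d)$.

**Redraws.** We treat a slightly more general problem for later use. Let $Q_j(W)$ be accessible quadratic polynomials, and let $b\ge1/n$, all of size at most $\mathfrak n^C$. Expectations refer to $W\sim\mathcal N(U_j,\kappa^2I)$. Assume $|\sum_j\theta_j\mathbb EQ_j|\le b$.

We want to draw $(j,W)$ from these Gaussians with weight
$$F_j=\theta_j\big((Q_j)_++b\big),\qquad \mathcal Z=\sum_j\mathbb EF_j.$$
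By (3) and (4), Algorithm 1 is the case $Q_j=\rho$, $b=1/n$. Set $v=b+\max_j\|\theta_jQ_j\|_2$. The balance assumption and (6) give $v\lesssim\mathcal Z\le(J+1)v$.

The following *fast draw* is almost correct. Take $C\log\mathfrak n$ test samples at each level. Set $\bar F=C\log\mathfrak n\,(b+\max|\theta_jQ_j|)$, with the maximum over the tests. Then propose $j$ uniformly and $W$ from its Gaussian, accepting with probability $\min\{F_j/\bar F,1\}$, until one proposal is accepted. Lemma 6 implements each operation exactly.

Let $\mathcal Z'=\sum_j\mathbb E\min\{F_j,\bar F\}$, computed with $\bar F$ fixed. Always $\mathcal Z'\ge b$. For any prescribed $C'$, by (6) and for $C$ large, we have $\mathcal Z'\ge(1-\mathfrak n^{-C'})\mathcal Z$ outside probability $\mathfrak n^{-C'}$. Since $\mathcal Z/b$ is polynomially bounded, we may arrange that
$$\mathbb E[\mathcal Z/\mathcal Z']\le1+d^{-2},\qquad \mathbb E[(J+1)\bar F/\mathcal Z']\le\mathrm{polylog}\,\mathfrak n.$$
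The second bound controls the number of proposals. The first shows that the density of the fast draw satisfies $f_{\rm fast}\le(1+d^{-2})f_{\rm target}$ everywhere.

Use the fast draw with probability $1/(1+d^{-2})$. Otherwise draw from the residual density
$$d^2\big[(1+d^{-2})f_{\rm target}-f_{\rm fast}\big].$$
The mixture is exactly $f_{\rm target}$.

By dominated convergence, the residual is pointwise continuous in the $U_j$, the $\theta_j$ and the coefficients of the $Q_j$. The a priori bounds and the balance assumption confine these parameters to a known compact set. They are accessible at cost $O(d^2\log n)$, by evaluating each quadratic at $O(d^2)$ points. By Lemma 6, the residual branch adds $O(\log n)$ to the expected cost.

Every piece, candidate and redraw thus costs $\mathrm{polylog}\,\mathfrak n$ expected evaluations. The total is $O(n^{5\gamma}\sqrt d)$. ∎

### C.3 Proof of Theorem 1

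Put $\Lambda=C\log(n/\varepsilon)$, $u=\min\{\sqrt{\Lambda/d},1/8\}$ and $K=10\Lambda/u$. Then $\sqrt d\le K\lesssim\sqrt{d\Lambda}+\Lambda$. Call $(t,y)$ *typical* if
$$\Psi(t,y):=\mathbb E_{\mu_{t,y}}\cosh\big(u(|y-tx|^2-d)\big)\le e^{5\Lambda}.$$
At a typical point, Jensen's inequality gives $\mathbb E_{\mu_{t,y}}e^{||z|^2-d|/K}\le2$. Since $\langle\tilde x,\eta\rangle=(|y|^2-|z|^2)/2$, it follows that
$$\big|\mathbb E_{\mu_{t,y}}|z|^2-d\big|\le K,\qquad\|\eta\|_\eta\lesssim K.\tag{13}$$

**The modified process.** For $t\le1/n$, set $V=B=1$. For $t>1/n$, set
$$V=\frac{d+K-|y-tm|^2}{t},\qquad B=\frac{2K}t.$$
By (5) and (13), the gap $\chi=V-t\operatorname{tr}\Sigma$ lies in $[0,B]$ at typical points. Let $\rho^\circ=\rho-\chi$. This is (3) with $V$ in place of $t\operatorname{tr}\Sigma$, so it is accessible from scores alone. Use
$$\lambda=\rho^\circ_-+2B-\chi,\qquad w=\rho^\circ_++2B.$$

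Define a reference process that follows this rule at typical points and the original rule elsewhere. Since $w-\lambda=\rho$, Lemma 1 shows that its marginals are $\pi_t$. The modification adds $O(\int B)=O(K\log n)$ expected jumps.

The sampler always follows the modified rule. We show that it simulates the reference process exactly until the first atypical time.

**Redraws and the rate $\rho^\circ_-$.** The redraw procedure applies with $Q_j=\rho^\circ$ and $b=2B$, because $|\sum_j\theta_j\mathbb E\rho^\circ|=\chi\le b$. For this step, include $K$ in the size bound $\mathfrak n$.

In (12), require $\ell\le ct/K$, and write each test vector as $\zeta=\alpha\eta+(\zeta',0)$. Then $|\alpha|\le2\ell/t$, so $\|\alpha\eta\|_\eta\le1/8$ by (13). Test $(\zeta',0)$ in place of $\zeta$. This uses only $m$, and it changes the conclusions drawn from (12) only by constants. The new restriction on $\ell$ adds $O(K\log n)$ expected pieces.

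**The rate $2B-\chi$.** Generate candidates at rate $3B$. Each must be accepted with probability $\beta=(2B-\chi)/(3B)\in[1/3,2/3]$, which is affine in $\operatorname{tr}A_0$.

Let $\widehat F$ be the maximum of $|A_0g'|$ over $C\log n$ fresh Gaussian vectors $g'$. By (6), $\widehat F\ge\|A_0\|_F/2$ outside probability $n^{-5}$. Estimate $\operatorname{tr}A_0$ by averaging $\langle g',A_0g'\rangle$ over $C(1+\widehat F/B)^2\log^2n$ further vectors (Hutchinson, 1989). Round this number randomly to a neighboring integer. Substitute the estimate into $\beta$, clip to $[0,1]$, and toss a coin with that probability.

When $\widehat F\ge\|A_0\|_F/2$, the estimation error is a centered Gaussian quadratic whose standard deviation is at most a small multiple of $B/\log n$. By (6), the overall success probability $\widehat\beta$ satisfies $|\widehat\beta-\beta|\le1/(6d)$.

Use this coin with probability $1-1/d$. Otherwise use a coin of probability $\beta+(d-1)(\beta-\widehat\beta)\in[0,1]$. The mixture has probability exactly $\beta$. The second coin depends continuously on $A_0$, so it costs $O(d)$ by Lemma 6.

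Up to logarithms, the expected cost of all these coins is
$$\int_0^T\Big(B+\frac{t^2\,\mathbb E\|\Sigma\|_F^2}{B}\Big)dt\lesssim\Big(K+\frac dK\Big)\log n,$$
by (7).

If $K>n^C$ for a large $C$, no factor $\log K$ is needed in the redraws. For $t>1/n$, dividing $Q_j$ and $b$ by $K$ leaves the target unchanged and restores the original size bounds. For $t\le1/n$, they do not involve $K$. The expected cost before the first atypical time is therefore at most $\bar N=Cn^{5\gamma}K$.

**The remaining error.** Reference paths are continuous, and along them $|\frac d{dt}\Psi|\le(n+|y|+|W|)^C\Psi$. The $\chi^2$ moment generating function gives $\mathbb E_{p_t}\Psi^2\le e^{8\Lambda}$. By Cauchy–Schwarz,
$$\mathbb E\sup_t\Psi\lesssim n^Ce^{4\Lambda}.$$
Set $\varepsilon'=(\varepsilon/n)^4$. For a large enough constant in $\Lambda$, an atypical time occurs with probability at most $\varepsilon'$.

Abort after $\bar N/\varepsilon'$ evaluations, or if an operation becomes undefined, and return a standard Gaussian. Also return a standard Gaussian at the outset with probability $\varepsilon'$. The expected cost is at most $2\bar N$.

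Reference runs that remain typical and finish within the cap define a sub-probability measure $q'\le q_\delta$ of mass at least $1-2\varepsilon'$. With $\varphi$ the standard Gaussian density,
$$p_{\sf output}\ge(1-\varepsilon')q'+\varepsilon'\varphi.$$
Completing the square gives $q_\delta/\varphi\le\sigma_\delta^{-d}e^{d/2}\le e^n$. Apply the log-sum inequality to $q_\delta=q'+(q_\delta-q')$ to obtain
$$\mathsf{KL}(q_\delta\,\|\,p_{\sf output})\le-\log(1-\varepsilon')+2\varepsilon'\big(n+\log(1/\varepsilon')\big)\le\varepsilon^2.$$
Replacing $\gamma$ by $\gamma/6$ absorbs the $\log n$ in $\Lambda$ and proves Theorem 1. ∎
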